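\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{\|#1\|_{(2)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{LASSO risk and phase transition when all entries\\ of the design are dependent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $\beta_0\in\R^p$ from $y=X\beta_0+w\in\R^n$ by the LASSO when $n$ and $p$ have the same order. Huang (2021) found the asymptotic risk for Gaussian designs whose rows are independent and share one covariance matrix. We remove both restrictions. The design may be any centered Gaussian matrix for which the $np\times np$ covariance matrix of the entries has eigenvalues of order $1/n$. No Kronecker structure, stationarity or decay of correlations is assumed. Up to a polynomially small error, the LASSO is distributed as a soft-thresholding of $\beta_0$ plus Gaussian noise. The metric of the thresholding and the covariance of the noise are given by the unique solution of a system of matrix equations, which reduces to the known scalar equations for i.i.d.\ rows. The same system gives a sharp criterion for exact recovery from noiseless measurements. As a consequence, the risk and the phase transition depend on the design only through the variances of the bilinear forms $r^TXh$, so skew-symmetric correlation between rows affects neither.
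\end{abstract}

\section{Introduction}
\subsection{LASSO with dependent measurements}

Suppose that a signal $\beta_0\in\R^p$ is observed through $y=X\beta_0+w$, where $X$ is an $n\times p$ random matrix and $w$ is noise. The LASSO estimate is
\begin{equation}\label{lasso}
\hat\beta=\argmin_{\beta\in\R^p}\Big\{\frac12\|y-X\beta\|^2+\lambda\|\beta\|_1\Big\}.
\end{equation}
When $w=0$, letting $\lambda\to0$ leads to basis pursuit,
\begin{equation}\label{bp}
\min\|\beta\|_1\quad\text{subject to}\quad X\beta=y .
\end{equation}
For i.i.d.\ Gaussian entries, the limiting risk of (\ref{lasso}) is due to Bayati and Montanari (2012), and the phase transition of (\ref{bp}) to Donoho and Tanner (2005). Theorem 1 of Huang (2021) extends the risk formula to i.i.d.\ rows $N(0,\Sigma/n)$ with $\Sigma$ well conditioned. It says that $\hat\beta$ behaves like the soft-thresholding, in the metric $\Sigma$, of $\beta_0+\tau\Sigma^{-1/2}z$ with $z\sim N(0,I_p)$. Two scalar equations determine $\tau$ and the threshold.

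That model allows dependence within a measurement but none between measurements. It excludes covariates that form a vector time series, spatio-temporal designs, and samples in which each observation has its own covariance. This paper determines the risk (Theorem \ref{thm1}) and the phase transition (Theorem \ref{thm2}) for every centered Gaussian design whose entries have a well-conditioned joint covariance. For i.i.d.\ rows this is exactly Huang's eigenvalue condition on $\Sigma$.

\subsection{Stein's method and monotonicity}

A design with i.i.d.\ rows becomes standard after multiplication by $\Sigma^{-1/2}$. Approximate message passing (AMP) or Gordon's comparison inequality can then be applied. A general covariance cannot be removed by multiplying $X$ on the left and right, and our proof uses neither tool. It has three steps.

First we add a small ridge penalty and show by Stein's method that the pair $(X^T(y-X\hat\beta),X(\beta_0-\hat\beta))$ is close to a Gaussian vector after a matrix-valued Onsager correction. Next we prove that the resulting fixed point equations are stable, with constants free of the dimension. For this we construct a coupling of any two candidate solutions under which the monotonicity of the optimality conditions survives. Finally we remove the ridge penalty. Here we use a $k$-fold replication of the design that leaves the equations unchanged, so that estimates for the random problem pass to the deterministic one as $k\to\infty$.

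\subsection{Related work}

For i.i.d.\ Gaussian rows, Celentano, Montanari and Wei (2023) proved a finite-sample risk formula, and Li and Wei (2024) improved the rate for the optimally tuned LASSO with $\Sigma=I$. Their rates are better than ours on those designs. The noiseless threshold for i.i.d.\ rows also follows from Amelunxen et al.\ (2014). Han and Shen (2023), Lahiry and Sur (2024) and Zhang et al.\ (2026) treat non-Gaussian designs with independent rows.

Results beyond i.i.d.\ rows assume special structure. AMP has been analyzed for independent entries with a variance profile (Javanmard and Montanari, 2013; Bao, Han and Xu, 2023). Loureiro et al.\ (2021) and Akhtiamov et al.\ (2024) allow independent rows from finitely many populations, and Gerbelot, Abbara and Krzakala (2020) treat rotationally invariant designs. Mesforush and Parhi (2026) prove universality for linearly dependent covariates in a sparse regime. Closest in scope is the work of Esmaili Mallory, Huang and Austern (2025). They extend the convex Gaussian min-max theorem to covariances that are sums of Kronecker products of positive semidefinite matrices. In that class the cross-covariance of any two rows is a symmetric matrix, which already fails for a typical first-order vector autoregression. To my knowledge, no risk formula for the LASSO was available for an unstructured covariance.

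Several ingredients have precedents. Our equations are a nonlinear version of the matrix Dyson equation for resolvents of correlated random matrices (Helton, Rashidi Far and Speicher, 2007; Ajanki, Erd\H{o}s and Kr\"uger, 2019). The replication resembles the amplification used by Bandeira, Boedihardjo and van Handel (2023). Gaussian integration by parts was used to identify Onsager-corrected fields by Chatterjee (2010) and by Bellec and Zhang (2023). Uniqueness for scalar fixed point equations has been proved through convex problems on $L^2$, for example by Celentano, Montanari and Wei (2023), and Proposition \ref{coupling} serves the same purpose here. The use of nearly active coordinates and sparse singular values in place of strong convexity comes from Bayati and Montanari (2012).

\section{LASSO risk}\label{risk}

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\ip{X}{M}=\tr(X^TM)$. Fix $\kappa\ge1$ and assume the following.
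\begin{enumerate}
\item $\kappa^{-1}\le n/p\le\kappa$.
\item The entries of $X$ are jointly Gaussian with mean zero, and for every $M\in\R^{n\times p}$,
\[
\frac{1}{\kappa n}\|M\|_F^2\le\Var\ip{X}{M}\le\frac{\kappa}{n}\|M\|_F^2 .
\]
\item $\kappa^{-1}\le\lambda\le\kappa$, and $\beta_0,w$ are deterministic with $0<\|\beta_0\|^2+\|w\|^2\le\kappa n$.
\end{enumerate}
A random signal or noise independent of $X$ is covered by conditioning. Since $X$ has a density, $\hat\beta$ is almost surely unique (Tibshirani, 2013). For fixed $\lambda>0$, every converging sequence in the sense of Huang (2021) with $\beta_0\ne0$ satisfies Conditions 1--3 for some $\kappa$. Conditions 5 and 6 of that paper, on the existence of limits, are not needed. Constants $c,C>0$ depend only on $\kappa$ unless stated otherwise, and may change from line to line.

The design enters through the linear maps
\[
\cS(U)=E[X^TUX],\qquad \cT(V)=E[XVX^T].
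\]
They satisfy $\tr(\cS(U)V)=\tr(U\cT(V))$. Condition 2, applied to matrices of rank one, gives for $U,V\succeq0$
\begin{equation}\label{flat}
\frac{\tr U}{\kappa n}I_p\preceq\cS(U)\preceq\frac{\kappa\tr U}{n}I_p,\qquad
\frac{\tr V}{\kappa n}I_n\preceq\cT(V)\preceq\frac{\kappa\tr V}{n}I_n .
\end{equation}
For $A\succ0$, soft-thresholding in the metric $A$ is the map
\[
\eta_A(x)=\argmin_{\beta}\Big\{\frac12(\beta-x)^TA(\beta-x)+\lambda\|\beta\|_1\Big\}.
\]

We state the fixed point equations for a slightly larger class of penalties, which is needed in Section \ref{phase}. Call $(f,w)$ \emph{admissible} if $f(h)=\sum_{j\le p}f_j(h_j)$ with each $f_j$ convex and $L$-Lipschitz, $\|w\|^2\le\kappa n$, and either $w\neq0$ or $0\notin\partial f(0)$. For $\rho\ge0$ put
\begin{equation}\label{hdef}
h(\xi)=\argmin_{h\in\R^p}\Big\{\frac12h^T(A+\rho I)h-\ip{\xi}{h}+f(h)\Big\}.
\end{equation}
This map is the gradient of a convex function and is $\|(A+\rho I)^{-1}\|$-Lipschitz. The LASSO corresponds to $\rho=0$ and $f(h)=\lambda\|\beta_0+h\|_1$, in which case $\beta_0+h(\xi)=\eta_A(\beta_0+A^{-1}\xi)$. A \emph{solution} is a triple of matrices $A\succ0$, $B\succeq0$, $\Gamma\succ0$ such that, with $\xi\sim N(0,\Gamma)$ and $h=h(\xi)$,
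\begin{equation}\label{system}
\begin{gathered}
A=\cS\big((I+B)^{-1}\big),\qquad B=\cT\big(E\nabla h(\xi)\big),\\
\Gamma=\cS\Big((I+B)^{-1}\big\{ww^T+\cT(Ehh^T)\big\}(I+B)^{-1}\Big).
\end{gathered}
\end{equation}

\begin{proposition}\label{exist}
Assume Conditions 1 and 2.

(a) If $(f,w)$ is admissible and $0<\rho\le1$, then (\ref{system}) has exactly one solution.

(b) Under Condition 3, the same holds for $\rho=0$ and $f(h)=\lambda\|\beta_0+h\|_1$. This solution satisfies $cI\preceq A\preceq CI$, $\|B\|+\|\Gamma\|\le C$ and $E\|h\|^2\le Cn$.
\end{proposition}

Our main result says that this solution describes the LASSO.

\begin{theorem}\label{thm1}
There is an absolute constant $\gamma>0$ with the following property. Assume Conditions 1--3 and let $(A,B,\Gamma)$ be as in Proposition \ref{exist}(b). Then $X$ can be coupled with $\xi\sim N(0,\Gamma)$ so that, with probability at least $1-Cn^{-\gamma}$,
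\begin{align}
\|\hat\beta-\eta_A(\beta_0+A^{-1}\xi)\|&\le Cn^{1/2-\gamma},\label{main1}\\
\|\hat\beta+A^{-1}X^T(y-X\hat\beta)-(\beta_0+A^{-1}\xi)\|&\le Cn^{1/2-\gamma}.\label{main2}
\end{align}
If $|\varphi(x)-\varphi(x')|\le n^{-1}(\sqrt n+\|x\|+\|x'\|)\|x-x'\|$ for all $x,x'\in\R^p$, then with probability at least $1-Cn^{-\gamma}$,
\begin{equation}\label{main3}
\big|\varphi(\hat\beta)-E\varphi\big(\eta_A(\beta_0+A^{-1}\xi)\big)\big|\le Cn^{-\gamma}.
\end{equation}
\end{theorem}

The function $\varphi$ may depend on $\beta_0$. In particular, the mean squared error satisfies
\[
\frac1p\|\hat\beta-\beta_0\|^2=\frac1pE\|\eta_A(\beta_0+A^{-1}\xi)-\beta_0\|^2+O_P(n^{-\gamma}).
\]
For i.i.d.\ rows $N(0,\Sigma/n)$ we have $\cS(U)=n^{-1}\tr(U)\Sigma$ and $\cT(V)=n^{-1}\tr(\Sigma V)I$. Hence $B=bI$, $A=\Sigma/(1+b)$ and $\Gamma=\tau^2\Sigma/(1+b)^2$ for scalars $b,\tau$. With $\theta=\lambda(1+b)$, the system becomes
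\[
\tau^2=\frac{\|w\|^2}{n}+\frac1nE\,h^T\Sigma h,\qquad
\lambda=\theta\Big(1-\frac1nE\|\beta_0+h\|_0\Big).
\]
These are the equations in Huang's Theorem 1, with finite-dimensional expectations in place of their limits.

\section{Phase transition of LASSO under general dependence}\label{phase}

Let $w=0$, let $S\ne\emptyset$ be the support of $\beta_0$, and let $\varsigma=\mathrm{sign}(\beta_{0,S})$. When $X_S$ is injective, linear programming duality gives
\begin{equation}\label{cert}
\begin{split}
t(X)&:=\min\{\|(X^Tr)_{S^c}\|_\infty:\ (X^Tr)_S=\varsigma\}\\
&\phantom{:}=\max\{\ip{\varsigma}{h_S}:\ Xh=0,\ \|h_{S^c}\|_1\le1\}.
\end{split}
\end{equation}
The second expression gives the familiar certificate criterion: $\beta_0$ is the unique solution of (\ref{bp}) if $t(X)<1$, and is not a solution if $t(X)>1$.

For $t>0$ let $f^t(h)=\ip{\varsigma}{h_S}+t\|h_{S^c}\|_1$. The pair $(f^t,0)$ is admissible. Let $m(t,\rho)=(E\|h\|^2/n)^{1/2}$ for the corresponding solution of (\ref{system}), and define
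\[
t_\star=\inf\Big\{t>0:\ \sup_{0<\rho\le1}m(t,\rho)<\infty\Big\}.
\]
This number depends only on the covariance of $X$ and on the signs of $\beta_0$.

\begin{theorem}\label{thm2}
Assume Conditions 1 and 2, and suppose that $|S|\le(1-\alpha)n$ and $n\le(1-\alpha)p$ for some $\alpha>0$. There are $C=C(\kappa,\alpha)$ and an absolute constant $\gamma>0$ such that $t_\star\le C$ and
\[
P\big(|t(X)-t_\star|>Cn^{-\gamma}\big)\le Cn^{-\gamma}.
\]
Thus, with probability at least $1-Cn^{-\gamma}$, basis pursuit recovers $\beta_0$ exactly if $t_\star<1-Cn^{-\gamma}$, and fails if $t_\star>1+Cn^{-\gamma}$.
\end{theorem}

Only symmetric matrices occur as arguments of $\cS$ and $\cT$ in (\ref{system}). On such matrices both maps are determined by
$h^T\cS(rr^T)h=r^T\cT(hh^T)r=\Var(r^TXh)$. This proves an invariance principle.

\begin{corollary}\label{inv}
If two designs satisfy Conditions 1 and 2 and have the same $\Var(r^TXh)$ for all deterministic $r,h$, then they have the same $(A,B,\Gamma)$ and the same $t_\star$. In particular, suppose that the rows $x_i$ of such a design have covariance $\Sigma/n$ and that $\Cov(x_i,x_l)$ is skew-symmetric for $i\ne l$. Then the asymptotic risk and $t_\star$ are those of i.i.d.\ rows $N(0,\Sigma/n)$.
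\end{corollary}

\section{Illustration}

We describe four designs outside the model with i.i.d.\ rows.

\emph{A different covariance for each row.} Let $x_i\sim N(0,\Sigma_i/n)$ be independent, with $\kappa^{-1}I\preceq\Sigma_i\preceq\kappa I$. Then $B=\diag(b_i)$ with $b_i=n^{-1}\tr(\Sigma_iE\nabla h)$, and
\[
A=\frac1n\sum_{i=1}^n\frac{\Sigma_i}{1+b_i},\qquad
\Gamma=\frac1n\sum_{i=1}^n\frac{w_i^2+n^{-1}E\,h^T\Sigma_ih}{(1+b_i)^2}\,\Sigma_i .
\]
The weights in the two sums differ. So $\Gamma$ need not be a multiple of $A$, as it always is for i.i.d.\ rows.

\emph{A different time series for each covariate.} Let the columns be independent, with well-conditioned $n\times n$ covariances $\Sigma^{(j)}/n$. Then $A$ and $\Gamma$ are diagonal, and $\eta_A$ is coordinatewise soft-thresholding at the levels $\lambda/A_{jj}$, where
\[
A_{jj}=\frac1n\tr\big(\Sigma^{(j)}(I+B)^{-1}\big),\qquad
B=\frac1n\sum_{j=1}^p\frac{P(\beta_{0,j}+h_j\ne0)}{A_{jj}}\,\Sigma^{(j)} .
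\]

\emph{Vector autoregression.} Let $x_i=\Phi x_{i-1}+e_i$ be stationary, with $e_i$ i.i.d.\ $N(0,I/n)$ and $\|\Phi\|\le\phi<1$. The eigenvalues of $n\Cov(\mathrm{vec}\,X)$ lie between $(1+\phi)^{-2}$ and $(1-\phi)^{-2}$. Both theorems therefore apply, whether or not $\Phi$ is symmetric.

\emph{A skew moving average.} Let $x_i=e_i+\Theta e_{i-1}$ with $\Theta^T=-\Theta$ and $\|\Theta\|\le\phi<1$. Condition 2 holds, and $\Cov(x_i,x_{i-1})=\Theta/n$. By Corollary \ref{inv}, Huang's formula applies with $\Sigma=I+\Theta\Theta^T$, although consecutive rows are correlated.

\section{Proof of the main results}

This section gives the structure of the argument. The details are in the appendix. For admissible $(f,w)$ and $0<\rho\le1$, define
\begin{equation}\label{ridge}
\hat h_\rho=\argmin_h\Big\{\frac12\|w-Xh\|^2+f(h)+\frac\rho2\|h\|^2\Big\},
\end{equation}
together with $\hat r_\rho=w-X\hat h_\rho$ and $\hat u_\rho=X^T\hat r_\rho-\rho\hat h_\rho\in\partial f(\hat h_\rho)$. For the LASSO penalty we also allow $\rho=0$, so that $\hat h_0=\hat\beta-\beta_0$. Put $N=p+n$, $z=(h,r)\in\R^N$, and
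\[
W=\begin{pmatrix}0&X^T\\-X&0\end{pmatrix},\qquad F(z)=\big(\partial f(h)+\rho h,\ r-w\big).
\]
The optimality conditions for (\ref{ridge}) read $Wz\in F(z)$. The matrix $W$ is skew-symmetric and $F$ is $\rho$-strongly monotone.

Write $W=\sum_ag_aK_a$, with i.i.d.\ standard normal $g_a$ and deterministic skew-symmetric $K_a$. Define
\[
\cK(M)=E[WMW^T]=\sum_aK_a^TMK_a=-\sum_aK_aMK_a .
\]
Then $\cK(M^T)=\cK(M)^T$, $\tr(\cK(M)M')=\tr(M\cK(M'))$, and $\cK(\diag(V,U))=\diag(\cS(U),\cT(V))$. For a random vector $Y$ let $\nn{Y}=(E\|Y\|^2/n)^{1/2}$.

A \emph{Gaussian triple} consists of square-integrable random vectors $(z,\zeta,v)$ in $\R^N$ such that, for some deterministic matrix $J$,
\begin{equation}\label{triple}
\zeta\sim N\big(0,\cK(Ezz^T)\big),\qquad Ez\zeta^T=J\,E\zeta\zeta^T,\qquad v=\zeta-\cK(J)z .
\end{equation}
The vector $v$ plays the role of $Wz$. The next result shows that $z\mapsto v$ behaves like a bounded skew-symmetric operator.

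\begin{proposition}\label{coupling}
Any two Gaussian triples can be coupled so that
\[
E\ip{v-v'}{z-z'}=0,\qquad \nn{v-v'}\le C\nn{z-z'} .
\]
Under this coupling $(\zeta,\zeta')$ has the same covariance as $(\tilde Wz,\tilde Wz')$, where $\tilde W$ is a copy of $W$ independent of $(z,z')$.
\end{proposition}

Solutions of (\ref{system}) give Gaussian triples exactly.

\begin{lemma}\label{lift}
For every solution of (\ref{system}) with $\rho\ge0$, there is a Gaussian triple with $\zeta=(\xi,\omega)$, $\xi\sim N(0,\Gamma)$, $z=(h,r)=(h(\xi),(I+B)^{-1}(w+\omega))$ and $v=(\xi-Ah,\,r-w)\in F(z)$.
\end{lemma}

The random problem gives a Gaussian triple approximately. For $0<\varepsilon\le1$, let $F_\varepsilon$ be $F$ with each $f_j$ replaced by its convolution $f_{j,\varepsilon}$ with $N(0,\varepsilon^2)$.

\begin{proposition}\label{stein}
Let $z$ solve $Wz=F_\varepsilon(z)$. On an extension of the probability space, $z$ belongs to a Gaussian triple $(z,\zeta,v)$ with
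\[
\nn{v-Wz}\le C(\rho\varepsilon)^{-D}n^{-1/48}.
\]
Here $D\ge1$ is an absolute constant and $C=C(\kappa,L)$.
\end{proposition}

These three statements settle the problem with a ridge penalty.

\begin{theorem}\label{thm3}
Assume Conditions 1 and 2, let $(f,w)$ be admissible, and let $0<\rho\le1$. For the solution of (\ref{system}), put $u=\xi-(A+\rho I)h$. There is a coupling with
\[
\nn{\hat h_\rho-h}+\nn{\hat u_\rho-u}\le C\rho^{-D_0}n^{-\gamma_0},
\]
where $D_0\ge1$ and $\gamma_0\in(0,1/2)$ are absolute constants and $C=C(\kappa,L)$.
\end{theorem}

\begin{proof}
We have $0\le f_{j,\varepsilon}-f_j\le L\varepsilon$. Adding the subgradient inequalities for the two penalties gives
\begin{equation}\label{mono}
\ip{F_\varepsilon(z)-v'}{z-z'}\ge\rho\|z-z'\|^2-L\varepsilon p\qquad\text{whenever }v'\in F(z').
\end{equation}
Use Proposition \ref{coupling} to couple the triple $(z,\zeta,v)$ of Proposition \ref{stein} with the triple $(z',\zeta',v')$ of Lemma \ref{lift}. Draw $X$ from its conditional law given the first triple. By (\ref{mono}),
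\[
\rho\nn{z-z'}^2-C\varepsilon\le\frac1nE\ip{Wz-v'}{z-z'}=\frac1nE\ip{Wz-v}{z-z'} .
\]
Hence $\nn{z-z'}$ and $\nn{Wz-v'}$ are both at most $C\rho^{-1}\nn{Wz-v}+C\sqrt{\varepsilon/\rho}$.

Now apply (\ref{mono}) to $\hat z=(\hat h_\rho,\hat r_\rho)$ and $W\hat z\in F(\hat z)$. The left side vanishes by skew-symmetry, so $\|z-\hat z\|^2\le Cn\varepsilon/\rho$ surely. Since $E\|W\|^2\le C$ by Lemma \ref{design} below, also $\nn{Wz-W\hat z}\le C\sqrt{\varepsilon/\rho}$. Take $\varepsilon=n^{-1/(96D)}$ and read off the first $p$ coordinates.
\end{proof}

To let $\rho\to0$ we use \emph{replication}. Let $X^{(k)}$ be the $kn\times kp$ matrix made of $k^2$ independent blocks, each distributed as $X/\sqrt k$. Repeat $\beta_0$, $w$ and the penalty $k$ times. Conditions 1--3 are preserved, with the same $\kappa$. The new maps are
\[
\cS^{(k)}(U)=I_k\otimes\cS\Big(\frac1k\sum_{i}U_{ii}\Big),\qquad
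\cT^{(k)}(V)=I_k\otimes\cT\Big(\frac1k\sum_{i}V_{ii}\Big),
\]
where $U_{ii}$ and $V_{ii}$ are the diagonal blocks. Therefore $(I_k\otimes A,I_k\otimes B,I_k\otimes\Gamma)$ solves the replicated system, and its vector $(h,u)$ consists of $k$ independent copies of the original one. For fixed $n$ and $\rho$, the error in Theorem \ref{thm3} for $X^{(k)}$ tends to zero as $k\to\infty$.

Theorems \ref{thm1} and \ref{thm2} follow from Theorem \ref{thm3}, replication, and two more lemmas.

\begin{lemma}\label{design}
Under Conditions 1 and 2, $E\|X\|^2\le C$. For $\alpha\in(0,1)$, the following hold with probability at least $1-3e^{-n}$. First, $\|X\|\le C$. Second, for all $h\in\R^p$ and all sets $T$ with $|T|\le(1-\alpha)n$,
\begin{equation}\label{re}
\|h\|\le C_\alpha\big(\|Xh\|+n^{-1/2}\|h_{T^c}\|_1\big).
\end{equation}
Third, if $n\le(1-\alpha)p$, then $\|r\|\le C_\alpha\|X^Tr\|$ for all $r\in\R^n$.
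\end{lemma}

\begin{lemma}\label{bounds}
Assume Conditions 1--3 and take the LASSO penalty. There are $\rho_0,\alpha,\delta>0$, depending only on $\kappa$, such that for $0<\rho\le\rho_0$ the solution of (\ref{system}) obeys the bounds in Proposition \ref{exist}(b), and
\[
E\,\#\{j:|u_j|\ge\lambda(1-2\delta)\}\le(1-3\alpha)n .
\]
\end{lemma}

\section{Discussion}

Independence of the measurements is not needed for an exact description of the LASSO. Without it, the two scalar parameters of the classical theory become matrices. The equations remain uniquely solvable because they inherit the monotonicity of the optimization problem.

The results have several limitations. The exponent $\gamma$ is small, and I have not tried to optimize it. The design is centered and Gaussian, and the noise is independent of it, so regression of a time series on its own past is not covered. The debiasing matrix $A$ in (\ref{main2}) depends on unknown quantities, and we give no estimator for it. Finally, Theorem \ref{thm2} measures the distance from the transition by $t_\star-1$. An explicit curve in the plane of sparsity and undersampling requires solving (\ref{system}) for the covariance at hand.

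\appendix
\section{Proofs}

We use the Gaussian Poincar\'e inequality, Brouwer's theorem, Kantorovich--Rubinstein duality, and the following two inequalities.

\emph{Maurey--Pisier inequality} (Pisier, 1986, Theorem 2.2). Let $R$ be a smooth Lipschitz map between Euclidean spaces, let $\Psi$ be convex, and let $g,g'$ be independent standard Gaussian vectors. Then $E\Psi(R(g)-ER(g))\le E\Psi(\frac\pi2\sum_ag_a'\partial_aR(g))$.

\emph{Gaussian matrix series} (Tropp, 2015, Theorem 4.1.1). A centered Gaussian $N\times N$ matrix $Z$ satisfies $(E\|Z\|)^2\le2\log(2N)\max\{\|EZZ^T\|,\|EZ^TZ\|\}$.

\subsection{Estimates for the covariance map}

\begin{lemma}\label{K}
Let $e_j$ be the coordinate vectors of $\R^N$, and let $G$ be an $N\times N$ matrix with i.i.d.\ standard normal entries.

(i) $\|\sum_ac_aK_a\|_F\le Cn^{-1/2}\|c\|$ and $\|\cK(M)\|\le C\|M\|_*/n\le C\|M\|$.

(ii) $\sum_j\|\cK(e_jx^T)\|_F^2\le C\|x\|^2/n$ for all $x\in\R^N$.

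(iii) $E\|\cK(G)\|\le C\sqrt{\log(N)/n}$.
\end{lemma}

\begin{proof}
With $\nu=2\kappa/n$, Condition 2 gives $\sum_a\ip{K_a}{M}^2\le\nu\|M\|_F^2$. The adjoint form of this bound is the first part of (i). For unit vectors $x,x',q,q'$, Cauchy--Schwarz gives
\[
q^T\cK(xx'^T)q'=\sum_a(q^TK_ax)(q'^TK_ax')\le\nu .
\]
The second part of (i) follows from the singular value decomposition.

The $(i,l)$ entry of $\cK(e_jx^T)$ is $\sum_a(K_a)_{ij}(K_ax)_l$. For fixed $l$, the sum of its squares over $i$ and $j$ equals
\[
\Big\|\sum_a(K_ax)_lK_a\Big\|_F^2\le\nu\sum_a(K_ax)_l^2\le\nu^2\|x\|^2 .
\]
Summing over $l$ proves (ii). Finally, $E\|\cK(G)x\|^2=\sum_j\|\cK(e_jx^T)\|_F^2$, and $\cK(G)^T$ has the same law as $\cK(G)$. So (iii) follows from (ii) and the matrix series bound.
\end{proof}

\subsection{Proof of Proposition \ref{coupling}}

Let $\mathcal C$ be the compact convex set of cross-covariances $\Theta=E\zeta\zeta'^T$ of jointly Gaussian couplings of $\zeta$ and $\zeta'$. Given such a coupling, draw $z$ from its conditional law given $\zeta$. Independently, draw $z'$ from its conditional law given $\zeta'$.

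The covariance of $(\tilde Wz,\tilde Wz')$ has diagonal blocks $\Cov(\zeta)$ and $\Cov(\zeta')$, and off-diagonal block $\cK(Ezz'^T)$. Thus $\Theta\mapsto\cK(Ezz'^T)$ maps $\mathcal C$ into itself. This map is continuous. Indeed, $Ezz'^T=E[E(z|\zeta)E(z'|\zeta')^T]$, and the two conditional means can be approximated in $L^2$ by bounded continuous functions. The approximation is uniform in $\Theta$ because the marginals are fixed. Brouwer's theorem gives a fixed point, which is our coupling.

Since $E(\zeta'|\zeta,z)$ is linear in $\zeta$, (\ref{triple}) implies $Ez\zeta'^T=JE\zeta\zeta'^T$. Therefore
\[
E\ip{z}{\zeta'}=\tr\big(J\cK(Ezz'^T)\big)=E\ip{z'}{\cK(J)z}.
\]
Adding the same identity with the triples exchanged gives $E\ip{v}{z'}+E\ip{v'}{z}=0$. The same computation gives $E\ip vz=E\ip{v'}{z'}=0$. Hence $E\ip{v-v'}{z-z'}=0$.

Next, $E\|\zeta-\zeta'\|^2=E\|\tilde W(z-z')\|^2\le\|\cK(I)\|E\|z-z'\|^2$. Moreover,
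\begin{equation}\label{ann}
\begin{split}
E\|\cK(J)z-\cK(J')z'\|^2&=E\Big\|\sum_aK_a^T(JK_az-J'K_az')\Big\|^2\\
&\le\|\cK(I)\|\sum_aE\|JK_az-J'K_az'\|^2\\
&=\|\cK(I)\|\,E\|J\zeta-J'\zeta'\|^2 .
\end{split}
\end{equation}
Both $z-J\zeta$ and $z'-J'\zeta'$ are orthogonal in $L^2$ to all coordinates of $(\zeta,\zeta')$. So the last expectation is at most $E\|z-z'\|^2$. Since $\|\cK(I)\|\le C$, the bound on $v-v'$ follows. \qed

\medskip
Note that (\ref{ann}) uses only the covariance of $(\zeta,\zeta')$. It holds for arbitrary matrices $J,J'$, also when $(z',\zeta')=(z,\zeta)$.

\subsection{Proof of Lemma \ref{lift}}

Take $\xi\sim N(0,\Gamma)$ and $\omega\sim N(0,\cT(Ehh^T))$ jointly Gaussian, and define $z$ as in the statement. Whatever their cross-covariance is, (\ref{system}) shows that the diagonal blocks of $\cK(Ezz^T)\succeq0$ are $\Cov(\xi)$ and $\Cov(\omega)$. As above, Brouwer's theorem gives a cross-covariance that equals the off-diagonal block. Stein's identity gives the second relation in (\ref{triple}) with $J=\diag(E\nabla h,(I+B)^{-1})$. Then $\cK(J)=\diag(A,B)$, so $v=(\xi-Ah,\omega-Br)$. Here $\omega-Br=r-w$, and $\xi-Ah\in\partial f(h)+\rho h$ by (\ref{hdef}). \qed

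\subsection{Proof of Proposition \ref{stein}}

In this proof $\lesssim$ hides a factor $C(\rho\varepsilon)^{-D}$ with $D$ absolute, and $\partial_a=\partial/\partial g_a$.

\emph{Step 1: concentration.} We have $0\le f_{j,\varepsilon}''\le L/\varepsilon$ and $|f_{j,\varepsilon}'''|\le2L/\varepsilon^2$. The matrix $H=\nabla F_\varepsilon(z)$ is diagonal, with $H\succeq\rho I$ and $\|H\|\lesssim1$. Let $R=(H-W)^{-1}$. Skew-symmetry gives $\|R\|\le1/\rho$ and $R+R^T\succeq0$. It also gives $\ip{F_\varepsilon(z)}{z}=0$, so $\|z\|\le\|F_\varepsilon(0)\|/\rho\lesssim\sqrt n$ surely. By the implicit function theorem,
\[
\partial_az=RK_az,\qquad\partial_aR=R(K_a-\partial_aH)R,\qquad
\partial_aH=\sum_{j\le p}f_{j,\varepsilon}'''(z_j)\,\partial_az_j\,e_je_j^T .
\]
By Lemma \ref{K}(i), the maps $g\mapsto z$ and $g\mapsto R$ have Lipschitz constants $\lesssim1$, the second in Frobenius norm. Define
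\[
J_0=ER,\qquad\Lambda=\cK(J_0),\qquad\Omega=\cK(Ezz^T),\qquad\chi=Wz+\Lambda z=F_\varepsilon(z)+\Lambda z .
\]
Then $\|\Lambda\|+\|\Omega\|\lesssim1$, $\Lambda+\Lambda^T\succeq0$ and $\|\chi\|\lesssim\sqrt n$. The map $g\mapsto\chi$ has Lipschitz constant $\lesssim1$.

The Poincar\'e inequality and Lemma \ref{K}(ii) give
\begin{equation}\label{c1}
E\|\cK(zz^T)-\Omega\|_F^2\le4E\sum_a\|\cK(\partial_az\,z^T)\|_F^2\lesssim E\sum_j\|\cK(e_jz^T)\|_F^2\lesssim1 .
\end{equation}
Given $g$, the Gaussian matrix $\sum_ag_a'\partial_aR$ has covariance at most $\mathrm{Lip}(R)^2$ times that of $G$. Adding an independent centered Gaussian matrix can only increase the mean of a convex function. So the Maurey--Pisier inequality and Lemma \ref{K}(iii) give
\begin{equation}\label{c2}
E\|\cK(R)-\Lambda\|\lesssim E\|\cK(G)\|\lesssim\sqrt{\log(N)/n}.
\end{equation}

\emph{Step 2: an approximate Stein identity.} Let $0<s\le1$, and let $\psi:\R^N\to\R$ be smooth with
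\begin{equation}\label{test}
\|\nabla\psi\|\le1,\qquad\|\nabla^2\psi\|_F\le s^{-1},\qquad\|\nabla^3\psi\|_F\le2s^{-2}.
\end{equation}
We have $\sum_aK_a\partial_az=-\cK(R)z$ and $\partial_a\chi=(H+\Lambda)RK_az$. Integration by parts in $Wz=\sum_ag_aK_az$ yields
\[
E\ip{\chi}{\nabla\psi(\chi)}=E\ip{(\Lambda-\cK(R))z}{\nabla\psi(\chi)}+E\tr\big(\nabla^2\psi(\chi)(H+\Lambda)R\,\cK(zz^T)\big).
\]
The first term has size $\lesssim\sqrt{\log N}$ by (\ref{c2}). By (\ref{c1}), replacing $\cK(zz^T)$ by $\Omega$ in the second term costs $\lesssim s^{-1}$. Put $M=\Omega\nabla^2\psi(\chi)$. Since $(H+\Lambda)R=I+(W+\Lambda)R$, what remains is $E\tr M+E\tr(M(W+\Lambda)R)$. A second integration by parts gives
\begin{align*}
E\tr\big(M(W+\Lambda)R\big)={}&E\tr\big(M(\Lambda-\cK(R))R\big)+E\sum_a\tr(\partial_aM\,K_aR)\\
&-E\sum_a\tr(MK_aR\,\partial_aH\,R).
\end{align*}
The first term has size $\lesssim s^{-1}\sqrt{\log N}$, by (\ref{c2}) and $\|M\|_*\lesssim\sqrt n/s$. For the other two, set
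\[
Y_j=\sum_a(\partial_a\chi_j)K_a,\qquad Z_j=\sum_a(\partial_az_j)K_a .
\]
By Lemma \ref{K}(i), $\|Y_j\|_F+\|Z_j\|_F\lesssim n^{-1/2}$. Let $M_j$ be the derivative of $M$ with respect to $\chi_j$. Then
\begin{align*}
\Big|\sum_a\tr(\partial_aM\,K_aR)\Big|&=\Big|\sum_j\tr(M_jY_jR)\Big|\lesssim n^{-1/2}\sum_j\|M_j\|_F\lesssim s^{-2},\\
\Big|\sum_a\tr(MK_aR\,\partial_aH\,R)\Big|&=\Big|\sum_{j\le p}f_{j,\varepsilon}'''(z_j)\,e_j^TRMZ_jRe_j\Big|\lesssim n^{-1/2}\sum_j\|e_j^TRM\|\lesssim s^{-1}.
\end{align*}
The last step in each line is Cauchy--Schwarz. Altogether,
\begin{equation}\label{steinid}
\big|E\ip{\chi}{\nabla\psi(\chi)}-E\tr(\Omega\nabla^2\psi(\chi))\big|\lesssim s^{-1}\sqrt{\log N}+s^{-2}.
\end{equation}

\emph{Step 3: Gaussian approximation.} Let $\phi$ be $1$-Lipschitz, and put $\phi_s(x)=E\phi(x+sq)$ with $q\sim N(0,I_N)$. Then $|\phi_s-\phi|\le s\sqrt N$. The second and third derivatives of $\phi_s$ have entries
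\[
s^{-1}E[\phi_{,i}(x+sq)q_j]\qquad\text{and}\qquad s^{-2}E[\phi_{,i}(x+sq)(q_jq_l-\delta_{jl})],
\]
where $\phi_{,i}$ is the $i$th partial derivative. By Bessel's inequality, $\phi_s$ satisfies (\ref{test}).

Let $\zeta\sim N(0,\Omega)$ be independent of $g$. Given $\zeta$, the function $\psi_t(x)=t^{-1/2}\phi_s(\sqrt t\,x+\sqrt{1-t}\,\zeta)$ also satisfies (\ref{test}) for $0<t<1$. Integration by parts in $\zeta$ gives
\[
\frac{d}{dt}E\phi_s(\sqrt t\,\chi+\sqrt{1-t}\,\zeta)=\frac1{2\sqrt t}E\big[\ip{\chi}{\nabla\psi_t(\chi)}-\tr(\Omega\nabla^2\psi_t(\chi))\big].
\]
Integrate over $t$, use (\ref{steinid}), and take $s=n^{-1/6}$. This gives $|E\phi(\chi)-E\phi(\zeta)|\lesssim n^{1/3}$. By duality we may now recouple $\zeta$ with $g$ so that $E\|\chi-\zeta\|\lesssim n^{1/3}$. Since $E\|\chi-\zeta\|^3\lesssim n^{3/2}$, Cauchy--Schwarz gives
\begin{equation}\label{w2}
\nn{\chi-\zeta}\lesssim n^{-1/24}.
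\end{equation}

\emph{Step 4: the triple.} Let $J\zeta$ be the linear regression of $z$ on $\zeta$, and put $v=\zeta-\cK(J)z$. Then $(z,\zeta,v)$ is a Gaussian triple, and
\[
v-Wz=(\zeta-\chi)-\cK(J-J_0)z .
\]
By (\ref{ann}) and (\ref{w2}), it suffices to show that $\nn{(J-J_0)\zeta}\lesssim n^{-1/48}$.

The map $\pi=(F_\varepsilon+\Lambda)^{-1}$ is smooth and $\rho^{-1}$-Lipschitz, and $z=\pi(\chi)$. Put $J_1=E\nabla\pi(\zeta)$, so that $\|J_1\|\le1/\rho$ and $E\pi(\zeta)\zeta^T=J_1\Omega$. Regression is a contraction in $L^2$, so
\[
\nn{(J-J_1)\zeta}\le\nn{\pi(\chi)-\pi(\zeta)}\lesssim n^{-1/24}.
\]
By (\ref{w2}), $\|J_1\Omega-Ez\chi^T\|_*\lesssim n^{23/24}$. One more integration by parts gives
\[
Ez\chi^T-J_0\Omega=E\big[R(\cK(zz^T)-\Omega)\big]+E\big[zz^T(\Lambda-\cK(R))^T\big].
\]
By (\ref{c1}) and (\ref{c2}), this has nuclear norm $\lesssim\sqrt{n\log N}$. Hence
\[
E\|(J_1-J_0)\zeta\|^2\le\|(J_1-J_0)\Omega\|_*\,\|J_1-J_0\|\lesssim n^{23/24},
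\]
which completes the proof. \qed

\subsection{Proof of Proposition \ref{exist}(a)}\label{pfa}

Fix $\delta\in(0,1]$ and $q>0$. Consider pairs $(V,Q)$ with $0\preceq V\preceq\rho^{-1}I$, $Q\succeq0$ and $\tr Q\le q$. For such a pair set
\begin{gather*}
B=\cT(V),\qquad A=\cS((I+B)^{-1}),\\
U=(I+B)^{-1}\{ww^T+\cT(Q)\}(I+B)^{-1},\qquad\Gamma=\cS(U)+\delta I .
\end{gather*}
Map $(V,Q)$ to $(E\nabla h,\ \min\{1,q/E\|h\|^2\}Ehh^T)$. This map is continuous because $E\nabla h=E[h\xi^T]\Gamma^{-1}$, so it has a fixed point. There we have
\begin{align*}
E\ip{\xi}{h}=\tr(BU)+\delta\tr V&\le\|w\|^2+\tr\big((I+B)^{-1}\cT(Q)\big)+\delta p/\rho\\
&\le\|w\|^2+E\,h^TAh+\delta p/\rho .
\end{align*}
Since $\xi-Ah-\rho h\in\partial f(h)$, it follows that
\begin{equation}\label{energy}
\rho E\|h\|^2-L\sqrt p\,E\|h\|\le\|w\|^2+\delta p/\rho .
\end{equation}
This bounds $E\|h\|^2$ independently of $q$ and $\delta$. For large $q$ the truncation is therefore inactive.

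Let $\delta\to0$ along a sequence on which $(V,Q)$ converges. The relation $Q=Ehh^T$ passes to the limit by continuity of (\ref{hdef}). If the limiting $\Gamma$ were singular, (\ref{flat}) would give $U=0$, and hence $\Gamma=0$, $w=0$ and $Q=0$. Then $h(0)=0$, so $0\in\partial f(0)$, which contradicts admissibility. Thus $\Gamma\succ0$, and $V=E[h\xi^T]\Gamma^{-1}$ passes to the limit too. This proves existence.

Given two solutions, couple their triples. Strong monotonicity and Proposition \ref{coupling} give $z=z'$, and then $\zeta=\zeta'$. So $\Gamma$ and $E[h\xi^T]\Gamma^{-1}$ agree, and therefore $B$ and $A$ agree. \qed

\subsection{Proof of Lemma \ref{design}}

For unit vectors $r,h$, the variable $r^TXh$ is Gaussian with variance at most $\kappa/n$. A net argument gives $E\|X\|^2\le C$, and $\|X\|\le C$ with probability at least $1-e^{-n}$.

For a unit vector $h$ we have $\Cov(Xh)\succeq(\kappa n)^{-1}I$, so $P(\|Xh\|\le2\delta)\le(C\delta)^n$. The unit vectors with at most $(1-\alpha/2)n$ nonzero entries have a $(\delta/C)$-net of size at most $2^p(C'/\delta)^{(1-\alpha/2)n}$. For small $\delta=\delta(\kappa,\alpha)$, a union bound shows that $\|Xh\|>2\delta$ on the net with probability at least $1-e^{-n}$. Then $\|Xh\|\ge\delta\|h\|$ for all such sparse $h$.

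For general $h$, let $h'$ be its restriction to $T$ and to the $\lfloor\alpha n/2\rfloor$ largest entries outside $T$. Then $\|h-h'\|\le(\alpha n/2)^{-1/2}\|h_{T^c}\|_1$ and $\delta\|h'\|\le\|Xh\|+C\|h-h'\|$. This gives (\ref{re}). The last claim follows in the same way from $P(\|X^Tr\|\le2\delta)\le(C\delta)^p$ and a net of size $(C'/\delta)^n$. \qed

\subsection{Proof of Lemma \ref{bounds}}

Comparing the objective in (\ref{ridge}) with its value at $h=0$ gives $\|\hat r_\rho\|^2+\|\hat h_\rho\|_1\le Cn$. By (\ref{re}) with $T=\emptyset$, with probability at least $1-3e^{-n}$,
\begin{equation}\label{apriori}
\|\hat h_\rho\|\le C\sqrt n\qquad\text{for all }\rho\in[0,1].
\end{equation}
Apply (\ref{apriori}) and Theorem \ref{thm3} to $X^{(k)}$, and let $k\to\infty$. The law of large numbers gives $E\|h\|^2\le Cn$ for every $\rho\in(0,1]$.

Put $a=n^{-1}\tr(I+B)^{-1}\le1$, $b=n^{-1}\tr E\nabla h$ and $s^2=n^{-1}E\|r\|^2$, with $r$ as in Lemma \ref{lift}. By (\ref{flat}), the eigenvalues of $A$, $B$ and $\Gamma$ are within a factor $\kappa$ of $a$, $b$ and $s^2$, respectively. Those of $(I+B)^{-1}$ are then within a factor $\kappa^2$ of $a$. Consequently
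\begin{equation}\label{sa}
c\,a^2E\|h\|^2/n\le s^2\le Ca^2 .
\end{equation}
Almost everywhere, $\nabla h$ is the inverse of the submatrix of $A+\rho I$ on the support of $\beta_0+h$, padded with zeros. Hence
\begin{equation}\label{df}
E\|\beta_0+h\|_0=\tr\big((A+\rho I)E\nabla h\big)=\tr\big((I+B)^{-1}B\big)+\rho nb=n(1-a+\rho b).
\end{equation}
On this support $|u_j|=\lambda$. So $\lambda^2n(1-a)\le E\|u\|^2\le Cn(a+\rho)^2$, which forces $a\ge c$ when $\rho\le\rho_0$ and $\rho_0$ is small. Then $b\le\kappa/a\le C$, and the bounds on $A$, $B$, $\Gamma$ follow. After decreasing $\rho_0$, (\ref{df}) is at most $(1-5\alpha)n$ for some $\alpha=\alpha(\kappa)\in(0,1/6)$.

By (\ref{sa}), $E\|u\|^2\le Cns^2$. If $s$ is below a small constant $s_0$, Markov's inequality bounds the expected count in the lemma by $n/2$ for every $\delta\le1/4$.

Suppose now that $s\ge s_0$, so that $\Gamma\succeq cI$. Fix a set $T$ with a sign pattern, and a set $T'\subset T^c$ of size $\lceil\alpha n\rceil$. When $\beta_0+h$ has support $T$ and these signs, $h$ equals a fixed affine function of $\xi_T$. Then $u_{T'}$ equals $\xi_{T'}$ minus an affine function of $\xi_T$. The conditional covariance of $\xi_{T'}$ given $\xi_T$ is at least $cI$. So the probability of having this signed support together with $\lambda(1-2\delta)\le|u_j|\le\lambda$ for all $j\in T'$ is at most $(C\delta)^{|T'|}$.

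There are at most $4^p$ choices of $T$, the signs and $T'$. For small $\delta=\delta(\kappa)$, the total probability is at most $\alpha/\kappa$. The expected number of inactive $j$ with $|u_j|\ge\lambda(1-2\delta)$ is then at most $\alpha n+p\alpha/\kappa\le2\alpha n$. Adding (\ref{df}) finishes the proof. \qed

\subsection{Proof of Proposition \ref{exist}(b)}\label{pfb}

By Lemma \ref{bounds} and its proof, $(E\nabla h,Ehh^T)$ stays bounded and $A\succeq cI$ as $\rho\to0$. Take a convergent subsequence. The limiting argument of Section \ref{pfa} shows that the limit solves (\ref{system}) with $\rho=0$. It inherits the stated bounds.

For uniqueness, couple the triples of two solutions. Monotonicity of $\partial f$ gives
\[
0=E\ip{v-v'}{z-z'}\ge E\|r-r'\|^2 .
\]
Thus $r=r'$, and the covariance statement in Proposition \ref{coupling} gives $\xi=\xi'$. Centering $r=r'$ gives $(I+B)^{-1}\omega=(I+B')^{-1}\omega'$. For $e\in\R^n$, put $x=(I+B)^{-1}e$ and $x'=(I+B')^{-1}e$. The covariance statement and Condition 2 yield
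\[
0=E(x^T\omega-x'^T\omega')^2\ge\frac1{\kappa n}E\|xh^T-x'h'^T\|_F^2 .
\]
Since $\Gamma\succ0$ and $f$ is Lipschitz, $h$ is not almost surely zero. So there is a scalar $t$ with $h'=th$ almost surely and $x=tx'$ for every $e$. This means $I+B'=t(I+B)$. On the other hand, $E\nabla h'=E[h'\xi^T]\Gamma^{-1}=tE\nabla h$, so $B'=tB$. Hence $t=1$, and the solutions coincide. \qed

\subsection{Proof of Theorem \ref{thm1}}

\emph{Step 1: removing the ridge from the random problem.} Let $0<\rho\le\rho_0$, and take $\alpha,\delta$ from Lemma \ref{bounds}. Let $\Psi(u)=\sum_j\psi(|u_j|)$, where $\psi$ equals $0$ below $\lambda(1-2\delta)$, equals $1$ above $\lambda(1-\delta)$, and is linear in between. The function $\Psi$ is $C\sqrt n$-Lipschitz, and $u$ is a $C$-Lipschitz function of a standard Gaussian vector. Thus $\Var\Psi(u)\le Cn$, while $E\Psi(u)\le(1-3\alpha)n$. By Theorem \ref{thm3} and Chebyshev's inequality,
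\begin{equation}\label{near}
\#\{j:|\hat u_{\rho,j}|\ge\lambda(1-\delta)\}\le(1-2\alpha)n
\end{equation}
except with probability $C\rho^{-2D_0}n^{-2\gamma_0}$. Work on the event where (\ref{near}), (\ref{apriori}) and the conclusions of Lemma \ref{design} hold.

Put $d=\hat h_0-\hat h_\rho$. Monotonicity gives $\ip{\hat u_0-\hat u_\rho}{d}\ge0$, that is,
\begin{equation}\label{Xd}
\|Xd\|^2\le\rho\ip{\hat h_\rho}{d}\le C\rho\sqrt n\,\|d\|\le C\rho n .
\end{equation}
Since $\hat u_0-\hat u_\rho=-X^TXd+\rho\hat h_\rho$, we get $\|\hat u_0-\hat u_\rho\|^2\le C\rho n$.

If $d_j\ne0$, then $|\hat u_{0,j}|=\lambda$ or $|\hat u_{\rho,j}|=\lambda$. So either $j$ is counted in (\ref{near}), or $|\hat u_{0,j}-\hat u_{\rho,j}|>\lambda\delta$. After decreasing $\rho_0$, the support of $d$ therefore has at most $(1-\alpha)n$ elements. Now (\ref{re}) gives $\|d\|\le C\|Xd\|$, and (\ref{Xd}) yields
\begin{equation}\label{close}
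\|\hat h_0-\hat h_\rho\|+\|\hat u_0-\hat u_\rho\|\le C\rho\sqrt n .
\end{equation}

\emph{Step 2: removing the ridge from the equations.} Let $\mu_\rho$ be the law of $(h,u)$ for the solution with parameter $\rho$, and let $\mathsf W_2$ be the quadratic Wasserstein distance. Fix $\rho,\rho'\in(0,\rho_0]$. Apply Theorem \ref{thm3} and (\ref{close}) to $X^{(k)}$ at both values. We obtain couplings of $\mu_\rho^{\otimes k}$ and $\mu_{\rho'}^{\otimes k}$ under which $k^{-1}$ times the squared distance is at most $C(\rho+\rho')^2n$, with probability tending to one as $k\to\infty$.

This quantity is uniformly integrable, because it is dominated by averages of i.i.d.\ integrable variables. Choosing one of the $k$ blocks at random gives a coupling of $\mu_\rho$ and $\mu_{\rho'}$. Hence $\mathsf W_2(\mu_\rho,\mu_{\rho'})\le C(\rho+\rho')\sqrt n$. Letting $\rho'\to0$ along the subsequence of Section \ref{pfb} gives
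\begin{equation}\label{closelim}
\mathsf W_2(\mu_\rho,\mu_0)\le C\rho\sqrt n .
\end{equation}

\emph{Step 3: conclusion.} Set $\gamma=\gamma_0/(4D_0)$ and $\rho=n^{-2\gamma}$. We may assume $\rho\le\rho_0$, since otherwise the claim is trivial for large $C$. Glue the couplings from Theorem \ref{thm3} and (\ref{closelim}), and use (\ref{close}) and Markov's inequality. This produces $(h,u)\sim\mu_0$ such that
\[
\|\hat h_0-h\|+\|\hat u_0-u\|\le Cn^{1/2-\gamma}
\]
with probability at least $1-Cn^{-\gamma}$. The vector $\xi=u+Ah$ has law $N(0,\Gamma)$, and $h=h(\xi)$. Since $\hat u_0=X^T(y-X\hat\beta)$ and $A\succeq cI$, both (\ref{main1}) and (\ref{main2}) follow. Finally, $\Var\varphi(\beta_0+h)\le C/n$ by the Poincar\'e inequality. Together with (\ref{main1}) and (\ref{apriori}), this proves (\ref{main3}). \qed

\subsection{Proof of Theorem \ref{thm2}}

Constants may now depend on $\alpha$. Work on the event of Lemma \ref{design}. By (\ref{re}), $X_S$ is injective, and a maximizer $h^\circ$ in (\ref{cert}) has $\|h^\circ\|\le C/\sqrt n$. Hence $t(X)\le C$, and a minimizer $r^\circ$ has $\|r^\circ\|\le C\|X^Tr^\circ\|\le C\sqrt n$.

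Let $\hat h$ solve (\ref{ridge}) for $(f^t,0)$, with subgradient $\hat u$, and put $\hat m=\|\hat h\|/\sqrt n>0$. We claim that, for all $t>0$ and $0<\rho\le1$,
\begin{equation}\label{sand}
t-\frac{C(1+t)}{\hat m}\le t(X)\le t+C\rho\,\hat m .
\end{equation}
For the upper bound, note that $\hat u_S=\varsigma$, $\|\hat u_{S^c}\|_\infty\le t$ and $Xh^\circ=0$. Therefore
\[
t(X)-t\le\ip{\hat u}{h^\circ}=-\rho\ip{\hat h}{h^\circ}\le C\rho\,\hat m .
\]
For the lower bound we may assume $t>t(X)$. The objective at $\hat h$ is at most zero, so
\[
\tfrac12\|X\hat h\|^2+\ip{r^\circ}{X\hat h}+(t-t(X))\|\hat h_{S^c}\|_1\le0 .
\]
This gives $\|X\hat h\|\le2\|r^\circ\|$ and $(t-t(X))\|\hat h_{S^c}\|_1\le\|r^\circ\|^2/2$. By (\ref{re}), $(t-t(X))\hat m\le C(1+t)$, which proves the claim.

Apply (\ref{sand}) to $X^{(k)}$ and let $k\to\infty$. For fixed $(t,\rho)$, Theorem \ref{thm3} gives $\hat m\to m(t,\rho)$ in probability. If $\sup_\rho m(t,\rho)<\infty$, the upper bound with $\rho$ small gives $t(X^{(k)})\le t+o_P(1)$. If the supremum is infinite, the lower bound gives $t(X^{(k)})\ge t-o_P(1)$. Since $0\le t(X^{(k)})\le C$ with probability tending to one, we conclude that $t_\star\le C$ and that $t(X^{(k)})\to t_\star$ in probability. Consequently (\ref{sand}) also holds with $(t_\star,m)$ in place of $(t(X),\hat m)$.

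Return to $k=1$. Let $\delta=n^{-\gamma}$ with $\gamma=\gamma_0/(8D_0)$, and let $\rho=\delta^2$. The deterministic form of (\ref{sand}) gives
\[
m(t_\star+\delta,\rho)\le C/\delta,\qquad m(t_\star-\delta,\rho)\ge c/\delta,
\]
where the second bound applies when $t_\star>\delta$. At these parameters, (\ref{energy}) and (\ref{flat}) give $\|\Gamma\|\le C\rho^{-2}$, so $\Var\|h\|\le C\rho^{-4}$. Together with Theorem \ref{thm3}, this shows that $|\hat m-m|\le1$ at both values of $t$, except with probability $Cn^{-\gamma}$.

For large $n$, the upper bound in (\ref{sand}) at $t_\star+\delta$ now gives $t(X)\le t_\star+C\delta$. The lower bound at $t_\star-\delta$ gives $t(X)\ge t_\star-C\delta$, and this inequality is trivial when $t_\star\le\delta$. For bounded $n$ the theorem holds after enlarging $C$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
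\item Ajanki, O., Erd\H{o}s, L. and Kr\"uger, T. (2019). Stability of the matrix Dyson equation and random matrices with correlations. \emph{Probab. Theory Related Fields} 173.
\item Akhtiamov, D., Bosch, D., Ghane, R., Varma, K. N. and Hassibi, B. (2024). A novel Gaussian min-max theorem and its applications. Preprint.
\item Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3.
\item Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234.
\item Bao, Z., Han, Q. and Xu, X. (2023). A leave-one-out approach to approximate message passing. Preprint.
\item Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. \emph{IEEE Trans. Inform. Theory} 58.
\item Bellec, P. C. and Zhang, C.-H. (2023). De-biasing convex regularized estimators and interval estimation in linear models. \emph{Ann. Statist.} 51. arXiv:1912.11943.
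\item Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.} 51. arXiv:2007.13716.
\item Chatterjee, S. (2010). Spin glasses and Stein's method. \emph{Probab. Theory Related Fields} 148.
\item Donoho, D. L. and Tanner, J. (2005). Sparse nonnegative solution of underdetermined linear equations by linear programming. \emph{Proc. Natl. Acad. Sci. USA} 102. For signed signals see Donoho, D. L. (2006), \emph{Discrete Comput. Geom.} 35.
\item Esmaili Mallory, M., Huang, K. H. and Austern, M. (2025). Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation. \emph{COLT}.
\item Gerbelot, C., Abbara, A. and Krzakala, F. (2020). Asymptotic errors for convex penalized linear regression beyond Gaussian matrices. arXiv:2002.04372.
\item Han, Q. and Shen, Y. (2023). Universality of regularized regression estimators in high dimensions. \emph{Ann. Statist.} 51. arXiv:2206.07936.
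\item Helton, J. W., Rashidi Far, R. and Speicher, R. (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. \emph{Int. Math. Res. Not.}
\item Huang, H. (2021). LASSO risk and phase transition under dependence. arXiv:2103.16035.
\item Javanmard, A. and Montanari, A. (2013). State evolution for general approximate message passing algorithms, with applications to spatial coupling. \emph{Inf. Inference} 2.
\item Lahiry, S. and Sur, P. (2024). Universality in block dependent linear models with applications to nonparametric regression. arXiv:2401.00344.
\item Li, G. and Wei, Y. (2024). A non-asymptotic distributional theory of approximate message passing for sparse and robust regression. arXiv:2401.03923.
\item Loureiro, B., Sicuro, G., Gerbelot, C., Pacco, A., Krzakala, F. and Zdeborov\'a, L. (2021). Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions. \emph{NeurIPS}.
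\item Mesforush, S. and Parhi, R. (2026). Lasso universality under linearly dependent covariates in the sparse regime. arXiv:2608.08390.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206.
\item Tibshirani, R. J. (2013). The lasso problem and uniqueness. \emph{Electron. J. Stat.} 7.
\item Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8.
\item Zhang, T., Louart, C., Tiomoko, M. and Liao, Z. (2026). An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.
\end{list}

\end{document}
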